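# Prudent Rationalizability with Independent Beliefs: The Choice of Infinitesimals Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito (2025) defines prudent rationalizability by a reduction procedure on hyperreal-valued beliefs. He shows that it is equivalent to the strategy-elimination procedure of Heifetz, Meier and Schipper (2021), and notes that any non-Archimedean extension of the reals would serve equally well. These results allow correlated beliefs. We show that both the equivalence and the irrelevance of the field fail when beliefs must be product measures, already in static games with three players. In one such game the two procedures have disjoint solutions, and the strategy-elimination procedure cannot be expressed by any reduction of independent beliefs. We determine exactly which fields agree with the hyperreals in all games. No finitely generated extension of the reals does. In a fixed one-parameter family of games, the choice of field can make a given strategy survive at an arbitrary set of parameters. Over $\mathbb R(\epsilon,\sqrt{1+\epsilon^6})$ the solution is uncomputable for payoffs in $\{-1,0,1\}$, whereas over the hyperreals it is computable. Such examples need non-generic payoffs: for generic payoffs on a finite tree with observed actions, all these procedures induce the same paths.

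## 1 Introduction

*Prudent rationalizability* describes cautious strategic reasoning in sequential games. Heifetz et al. (2021) defined it by successive deletion of strategies and asked whether it can instead be obtained by successive restriction of beliefs. De Vito (2025) gave a positive answer, using non-standard probabilities and the notion of *c-strong belief*. His procedure agrees at every step with iterated admissibility (his Theorem 1) and with the original definition (his Theorem 2). He also notes that the hyperreals can be replaced by any non-Archimedean extension of $\mathbb R$ (his footnote 9).

The aim of this paper is to find out whether these results can be strengthened to *independent* beliefs. De Vito's justifying belief is a mixture $\nu_0+\epsilon\nu_1+\epsilon^2\nu_2+\cdots$, suitably normalized. Such a mixture generally correlates the co-players even when every $\nu_\ell$ is a product measure. Yet independence is part of Pearce's (1984) original analysis, and the availability of ordinary product measures is a main attraction of non-standard probabilities. We therefore impose independence on both procedures and compare them.

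The analysis rests on two notions. A *system* is a finite set of polynomial equations in which some unknowns must be positive infinitesimals. A *betting game* is a three-player static game in which one player can bet on the others' mistakes. For every system we build a betting game whose solution reveals whether the system is solvable in the field where beliefs take their values.

We obtain five results, all for independent beliefs.

1. The question of Heifetz et al. has a negative answer. In a $6\times3\times3$ game, the strategies of one player that survive their procedure are not the best replies to *any* set of independent beliefs, standard or non-standard. Moreover, the two procedures have disjoint solutions (Theorem 1).
2. Any two fields either agree in all games or give disjoint solutions in some three-player game. A field agrees with the hyperreals if and only if it satisfies a weak implicit function property. The smallest field, $\mathbb R(\epsilon)$, fails this test, as does every finitely generated extension of $\mathbb R$ (Theorem 2).
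3. In a fixed one-parameter family of games, every assignment of two opposite predictions to the parameter values is produced by some field (Theorem 3).
4. For one explicit quadratic extension of $\mathbb R(\epsilon)$, no algorithm finds a surviving strategy, even for payoffs in $\{-1,0,1\}$ (Theorem 4).
5. For generic payoffs, neither the procedure nor the field affects the predicted paths (Theorem 5).

The examples thus require non-generic payoffs. They also require three players, since independence is vacuous with two. Non-generic games are the ones in which admissibility adds something to ordinary sequential rationality (cf. Shimoji 2004).

The interplay between independence and the best rationalization principle was studied by Battigalli (1996) and Battigalli and Siniscalchi (1999). Our first example uses their idea that a deviation by one co-player should not shake confidence in another. Catonini (2019) observes that this idea leaves the outcomes of strong rationalizability unchanged, and Theorem 5 is in the same spirit. Its genericity argument is of the kind used by Blume and Zame (1994).

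Non-standard product measures appear in Blume et al. (1991), Hammond (1994) and Halpern (2009, 2010). Hammond proposed $\mathbb R(\epsilon)$ as an elementary range for probabilities in games, and Govindan and Klumpp (2002) gave a finite lexicographic description of independent trembles. Encoding polynomial equations by indifference conditions is familiar from Datta (2003). The arithmetic in Theorem 4 adapts the elliptic-curve method of Denef (1978); see also Moret-Bailly (2005). We know of no earlier classification of non-Archimedean fields by the predictions that they generate.

*Organization.* Section 2 introduces fields and systems. Section 3 describes games and beliefs. Section 4 defines the two procedures, and Section 5 presents betting games. Section 6 states the results, which are proved in the Appendix.

## 2 Preliminaries

By a **field** we mean an ordered field $F$ that properly contains $\mathbb R$. An element of $F$ is **infinitesimal** if its absolute value is smaller than every positive real. An element bounded in absolute value by a real is **finite**. A finite $x$ differs by an infinitesimal from a unique real $\mathrm{st}(x)$.

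Examples are the hyperreals ${}^*\mathbb R$, the rational functions $\mathbb R(\epsilon)$, and the formal Laurent series $\mathbb R((\epsilon))$. The last two are ordered so that $\epsilon$ is a positive infinitesimal. Every field contains an ordered copy of $\mathbb R(\epsilon)$.

**Definition 1.** A **system** is a finite set of polynomial equations with real coefficients, some of whose unknowns are **marked**. A field $F$ **solves** the system if the equations have a solution in $F$ in which every marked unknown is a strictly positive infinitesimal.

The following property of a field will be decisive.

> **(H)** For every real polynomial $h(x,y)$ with no terms of degree less than two, the equation $y=x+h(x,y)$ has a solution in strictly positive infinitesimals.

## 3 Framework

### 3.1 Finite Games with Observed Actions

As in De Vito (2025), a game is a finite multistage game in which past actions are observed. It has a set $I$ of at least two players, a set $Z$ of terminal histories, and payoffs $u_i:Z\to\mathbb R$. We write $S_i$ for the strategies of player $i$, $\zeta:S\to Z$ for the path function, and $U_i:=u_i\circ\zeta$. The co-players' profiles that allow a history $h$ form a product set $S_{-i}(h)$. A game is **static** if it has only one stage.

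### 3.2 Conditional Beliefs

An **$F$-belief** of player $i$ is a probability measure $\mu$ on $S_{-i}$ with values in $F$. Real-valued beliefs are a special case. The belief is **independent** if
$$\mu(s_{-i})=\prod_{j\ne i}\mu_j(s_j)\quad\text{for all }s_{-i},$$
where the $\mu_j$ are its marginals. We write $\mathrm{BR}_i(\mu)$ for the set of maximizers of the expected payoff $U_i(\cdot,\mu)$ over $S_i$.

**Definition 2** (Catonini and De Vito 2024). A belief $\mu$ **cautiously believes** a nonempty event $E\subseteq S_{-i}$ if, for every $s_{-i}\in E$, we have $\mu(s_{-i})>0$ and the ratio $\mu(S_{-i}\setminus E)/\mu(s_{-i})$ is infinitesimal.

A conditional probability system *c-strongly believes* $E$ if it cautiously believes $E\cap S_{-i}(h)$ at every history $h$ where this set is nonempty.

**Remark 1.** It suffices to work with initial beliefs. Indeed, c-strong belief in $S_{-i}$ forces the initial belief $\mu$ to have full support, so all later beliefs are its conditionals. These are independent if $\mu$ is. Conditioning preserves ratios, so c-strong belief in $E$ amounts to cautious belief in $E$ under $\mu$. Finally, a strategy is optimal at all the histories it allows if and only if it belongs to $\mathrm{BR}_i(\mu)$.

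We use this weak form of sequential optimality throughout (see De Vito 2025, Section 6). All our counterexamples are static, so they do not depend on this choice.

## 4 Solution Procedures

By Remark 1, De Vito's procedure with independent beliefs takes the following form.

**Definition 3.** Let $S_i^0(F):=S_i$. For $n\ge1$, let $S_i^n(F)$ be the set of best replies to independent $F$-beliefs that cautiously believe each of $S^0_{-i}(F),\dots,S^{n-1}_{-i}(F)$.

The corresponding version of the procedure of Heifetz et al. is as follows.

**Definition 4.** Let $\bar S_i^0:=S_i$. For $n\ge1$, let $\bar S_i^n$ be the set of strategies in $\bar S_i^{n-1}$ that are best replies to some real independent belief with support $\bar S_{-i}^{n-1}$.

Definition 4 is unchanged if one asks for a conditional probability system made of product measures. One conditions the initial belief wherever possible and retains the beliefs of the previous step elsewhere.

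We write $S^n(F)$ and $\bar S^n$ for the products over players. Both sequences are decreasing, and their limits $S^\infty(F)$ and $\bar S^\infty$ are nonempty (Lemma 1). We write $\hat S^n$ for the profiles that survive $n$ rounds of maximal deletion of weakly dominated strategies. If "independent" is deleted from Definitions 3 and 4, De Vito's results say that all three sequences coincide.

## 5 Betting Games

A small example shows how the field can matter. Bob has strategies $B_0,B_1,B_2$ and Carol has $C_0,C_1,C_2$, with $B_0$ and $C_0$ strictly dominant. Given a full-support independent belief of Ann, let $x_k$ be the odds of $B_k$ against $B_0$, and $z_k$ the odds of $C_k$ against $C_0$. Ann can abstain, for a payoff of zero. She can also take either side of one of three bets, whose expected payoffs are $\mu(B_0,C_0)$ times
$$x_1-z_1,\qquad z_2-x_2z_1,\qquad x_2-x_1z_1-x_2z_2 .$$

Abstaining is optimal exactly when all three expressions vanish. In that case $x_2=x_1^2+x_1x_2^2$, and hence
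$$(1-2x_1x_2)^2=1-4x_1^3 .$$
At step 2 the four odds must be positive infinitesimals. In ${}^*\mathbb R$ we can take $x_1=\epsilon$ and $x_2=(1-\sqrt{1-4\epsilon^3})/(2\epsilon)$. In $\mathbb R(\epsilon)$ there is no solution, because an elliptic curve has no rational parametrization. So abstention survives step 2 over one field and not over the other.

The next definition turns such a difference into opposite predictions.

**Definition 5.** A **betting game** is a static game among Ann ($a$), Bob ($b$) and Carol ($c$) of the following form.

- Ann has strategies $\mathsf{out}$ and $\mathsf{in}$, and some **bets**. Strategy $\mathsf{out}$ pays her $0$. Strategy $\mathsf{in}$ pays her $1$ if Carol plays $N$, and $-1$ otherwise. Every bet pays her at most $0$ on $\{L,R\}\times\{M,N\}$.
- Bob has strategies $L$ and $R$, and at least one **auxiliary** strategy. Strategy $L$ pays him $1$ if Ann plays $\mathsf{out}$, and $0$ otherwise. Strategy $R$ pays him $1$ if Ann plays $\mathsf{in}$, and $0$ otherwise.
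- Carol has strategies $M$ and $N$, and some auxiliary strategies. Strategy $M$ pays her $0$. Strategy $N$ pays her $1$ if Bob plays an auxiliary strategy, and $-1$ otherwise.
- Every auxiliary strategy pays its owner $-1$.

Both procedures delete $\mathsf{in}$ exactly at step 3. Bob ends up with $R$ if $\mathsf{out}$ is deleted earlier, and with $L$ if $\mathsf{out}$ lasts longer (Lemma 2).

## 6 Results

The first result concerns the equivalence of the two procedures.

**Theorem 1.** *There is a $6\times3\times3$ betting game with payoffs in $\{-1,0,1\}$ such that, for every field $F$:*

*(i) $\bar S^n=\hat S^n$ for all $n$, and $\bar S_b^\infty=\{L\}$, whereas $S_b^\infty(F)=\{R\}$;*

*(ii) for $2\le n\le\infty$, there is no set $\mathcal M$ of independent $F$-beliefs with $\bar S_a^n=\bigcup_{\mu\in\mathcal M}\mathrm{BR}_a(\mu)$.*

In a reduction procedure on beliefs, the surviving strategies are the best replies to the surviving beliefs. Part (ii) therefore shows that no substitute for c-strong belief can restore the equivalence within the class of independent beliefs.

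We next classify fields by their predictions.

**Theorem 2.** *Let $F$ and $F'$ be fields.*

*(i) If $F$ and $F'$ solve the same systems, then $S^n(F)=S^n(F')$ in every game and for every $n$. Otherwise there is a betting game in which $S^\infty(F)\cap S^\infty(F')=\emptyset$.*

*(ii) $F$ solves the same systems as ${}^*\mathbb R$ if and only if it satisfies (H).*

*(iii) Real closed fields and $\mathbb R((\epsilon))$ satisfy (H). If $F$ is finitely generated over $\mathbb R$, it violates (H), and $S^\infty(F)\cap S^\infty({}^*\mathbb R)=\emptyset$ in some betting game with payoffs in $\{-1,0,1\}$.*

Thus a single infinitesimal suffices for correlated beliefs, while no finite list of generators suffices for independent ones. The next theorem shows how widely the predictions vary across fields.

**Theorem 3.** *There is a family $(G_\lambda)_{\lambda\ge9}$ of betting games, with fixed strategy sets and payoffs affine in $\lambda$, that has the following property. For every set $A\subseteq[9,\infty)$ there is a field $F_A\subseteq{}^*\mathbb R$ such that, in $G_\lambda$,*
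$$S_b^\infty(F_A)=\begin{cases}\{L\}&\text{if }\lambda\in A,\\ \{R\}&\text{if }\lambda\notin A.\end{cases}$$

The set $A$ need not even be measurable. These fields are tailored to $A$, but a very simple field already has an uncomputable solution. Let
$$F_*:=\mathbb R\big(\epsilon,\sqrt{1+\epsilon^6}\,\big)\subseteq\mathbb R((\epsilon)).$$

**Theorem 4.** *There is an algorithm that computes $S^\infty({}^*\mathbb R)$ for every game with rational payoffs. There is no algorithm that, given a betting game with payoffs in $\{-1,0,1\}$ in which $S_b^\infty(F_*)$ is a singleton, finds its element.*

The last theorem limits the scope of all such examples.

**Theorem 5.** *Fix a finite game tree with observed actions. For all payoffs outside a closed semi-algebraic set of measure zero, for every field $F$ and every $n$,*
$$S^n(F)\subseteq\bar S^n\qquad\text{and}\qquad\zeta(S^n(F))=\zeta(\bar S^n).$$

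We close with two remarks.

**Remark 2.** Dependence on the field comes from *exact* independence. Blume et al. (1991) also consider approximate products, for which $\mu(s_{-i})/\prod_{j\neq i}\mu_j(s_j)$ has standard part $1$. If Definition 3 uses approximate products, the resulting procedure is the same for all fields. The proof is at the end of the Appendix.

**Remark 3.** We do not settle whether the second statement of Theorem 4 holds with $\mathbb R(\epsilon)$ in place of $F_*$. Our proof uses the fact that every $\mathbb R$-embedding of $F_*$ into itself is onto, which fails for $\mathbb R(\epsilon)$.

## Appendix: Proofs of Theorems 1–5

We use the following standard facts. See Basu et al. (2006) for P1 and P2, Hartshorne (1977, Chapter IV) for P3, and Matiyasevich (1970) for P4.

**P1.** Every ordered field has a real closure. A first-order sentence about ordered fields with real coefficients has the same truth value in all real closed fields containing $\mathbb R$. For rational coefficients this truth value is computable. Subsets of $\mathbb R^k$ defined by first-order formulas are semi-algebraic, and their boundaries are semi-algebraic sets of measure zero.

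**P2.** The field ${}^*\mathbb R$ is real closed. So is the field of real Puiseux series in $t$ that are algebraic over $\mathbb R(t)$.

**P3.** If there is a nonconstant morphism between smooth projective complex curves, the genus of the target is at most that of the source. If both genera equal two, the morphism is an isomorphism. Isomorphic curves of genus two have projectively equivalent sets of six branch points.

**P4.** No algorithm decides whether a polynomial with integer coefficients in several variables has an integer zero.

In the next two lemmas, $(P^n)$ denotes either $(\bar S^n)$ or $(S^n(F))$.

**Lemma 1.** *Every $P^n$ is nonempty. Every real independent belief $\nu$ with support $P^n_{-i}$ has a best reply in $P_i^{n+1}$.*

**Proof.** By induction, it suffices to prove the second claim when $P^n$ is nonempty. Let $K:=|I|$. For $j\ne i$ put
$$\ell(s_j):=n-\max\{m\le n:s_j\in P_j^m\}.$$
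Give $s_j$ the weight $\nu_j(s_j)$ if $\ell(s_j)=0$, and the weight $\epsilon^{K^{\ell(s_j)}}$ otherwise. Let $w(s_{-i})$ be the product of the weights, and let $\mu$ be the normalization of $w$. Then $\mu$ is an independent $\mathbb R(\epsilon)$-belief.

Fix $m\le n$. If $s_{-i}\in P^m_{-i}$, the monomial $w(s_{-i})$ has degree at most $(K-1)K^{n-m}$. Otherwise it has degree at least $K^{n-m+1}$. Hence $\mu$ cautiously believes $P^m_{-i}$.

Take $s_i\in\mathrm{BR}_i(\mu)$. For every $r_i$, the polynomial
$$\sum_{s_{-i}}\big(U_i(s_i,s_{-i})-U_i(r_i,s_{-i})\big)\,w(s_{-i})$$
is zero or has a positive lowest coefficient. The partial sum over $P^m_{-i}$ is its truncation below degree $K^{n-m+1}$, so it has the same property. Substituting a small positive real for $\epsilon$, we see that $s_i$ is a best reply to a real independent belief with support $P^m_{-i}$. For $m=n$ that belief is $\nu$.

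Since $m\le n$ was arbitrary, $s_i\in P_i^{n+1}$ under either definition. ∎

**Lemma 2.** *In a betting game:*

*(i) $P^1_b=\{L,R\}$, $P_c^1=\{M,N\}$, $P_c^n=\{M\}$ for $n\ge2$, and $\mathsf{in}\in P_a^2\setminus P_a^3$;*

*(ii) if $\mathsf{out},\mathsf{in}\in P_a^n$, then $P_b^{n+1}=\{L,R\}$;*

*(iii) if $\mathsf{out}\in P_a^3$, then $P_b^\infty=\{L\}$, and if $\mathsf{out}\notin P_a^2$, then $P_b^\infty=\{R\}$.*

**Proof.** Suppose that a strategy is the unique best reply to some profile in $P^n_{-i}$. It is then the unique best reply to a nearby real independent belief with support $P^n_{-i}$. By Lemma 1 it lies in $P_i^{n+1}$. Since auxiliary strategies are strictly dominated, this gives $P^1_b$, $P^1_c$ and (ii). It also gives $\mathsf{in}\in P^2_a$, by considering the profile $(L,N)$.

From step 2 on, Carol assigns zero or infinitesimal probability to Bob's auxiliary strategies, so only $M$ is optimal. From step 3 on, Ann assigns zero or infinitesimal probability to $N$, so she prefers $\mathsf{out}$ to $\mathsf{in}$. This proves (i).

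If exactly one of $\mathsf{out}$ and $\mathsf{in}$ belongs to $P_a^n$, then at step $n+1$ Bob considers it strictly more likely than the other. Taking $n=3$ and $n=2$, and using nonemptiness, gives (iii). ∎

**Proof of Theorem 1.** Bob and Carol have one auxiliary strategy each, $B$ and $C$. Let $p$ and $q$ be their probabilities under an independent belief of Ann. She has four bets, with the following expected payoffs.

| $r_1$ | $r_2$ | $r_3$ | $r_4$ |
|:-:|:-:|:-:|:-:|
| $q-p$ | $p(1-2q)$ | $2p-1$ | $-p$ |

The payoffs at pure profiles are obtained by taking $p,q\in\{0,1\}$. They lie in $\{-1,0,1\}$ and are at most $0$ when $p=q=0$.

Strategy $r_4$ is worse than $\mathsf{out}$ when $p>0$, and $r_3$ is worse than $\mathsf{out}$ when $p=0$. Suppose that $N$ has probability less than $1/2$. Then $\mathsf{out},r_1,r_2,r_3$ are all optimal at $p=q=1/2$, and $\mathsf{out},r_1,r_2$ are all optimal at $p=q=0$. Together with Lemma 2, this gives
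$$\begin{aligned}
\bar S^1&=\{\mathsf{out},\mathsf{in},r_1,r_2,r_3\}\times\{L,R\}\times\{M,N\},\\
\bar S^2&=\{\mathsf{out},\mathsf{in},r_1,r_2\}\times\{L,R\}\times\{M\},\\
\bar S^3&=\{\mathsf{out},r_1,r_2\}\times\{L,R\}\times\{M\},\\
\bar S^4=\bar S^\infty&=\{\mathsf{out},r_1,r_2\}\times\{L\}\times\{M\}.
\end{aligned}$$
Each deleted strategy is weakly dominated by $\mathsf{out}$, $L$ or $M$ at the step where it is deleted. Each retained strategy is a best reply to a full-support belief on the remaining profiles, and so is admissible. Thus $\bar S^n=\hat S^n$.

Now suppose that $\mathsf{out}$ is a best reply to an independent $F$-belief. Then $q\le p\le1/2$ and $p(1-2q)\le0$. Therefore
$$p=q=0\qquad\text{or}\qquad p=q=1/2. \tag{A.1}$$
In the first case $r_4$ is also a best reply, and in the second case $r_3$ is. Neither belongs to $\bar S_a^2$, whereas $\mathsf{out}\in\bar S_a^\infty$. This proves (ii).

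At step 2 of Definition 3, $p$ is a strictly positive infinitesimal, which (A.1) excludes. So $\mathsf{out}\notin S_a^2(F)$, and Lemma 2 gives $S_b^\infty(F)=\{R\}$. ∎

The next two lemmas translate systems into games and back.

**Lemma 3.** *For every system $\Sigma$ there is a betting game $G(\Sigma)$ such that, for every field $F$, we have $S_b^\infty(F)=\{L\}$ if $F$ solves $\Sigma$, and $S_b^\infty(F)=\{R\}$ otherwise. If $\Sigma$ has integer coefficients, such a game can be computed from $\Sigma$ with payoffs in $\{-1,0,1\}$.*

**Proof.** Introduce unmarked unknowns for intermediate sums and products, so that every equation has degree at most two. With $x_0:=1$ and unknowns $x_1,\dots,x_d$, each equation reads
$$\sum_{0\le k\le l\le d}a_{kl}x_kx_l=0.$$
Integer coefficients can be built by repeated addition of copies of unknowns. In that case we may assume that $a_{kl}\in\{-1,0,1\}$.

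Bob's auxiliary strategies are $B_0$ and $B_k^\pm$ for $1\le k\le d$. Carol's are $C_0$ and $C_k^\pm$, together with a strategy $C_k^*$ for each marked $x_k$. Given marginals $\mu_b$ and $\mu_c$, put
$$p_0:=\mu_b(B_0),\qquad p_k:=\mu_b(B_k^+)-\mu_b(B_k^-),$$
and define $q_0,q_k$ in the same way from $\mu_c$. Consider the following bilinear forms in $(\mu_b,\mu_c)$:
$$\begin{array}{ll}
p_kq_0-p_0q_k&\text{for }1\le k\le d,\\[2pt]
\sum a_{kl}\,p_kq_l&\text{for each equation},\\[2pt]
p_k\,\mu_c(N)-p_0\,\mu_c(C_k^*)&\text{for each marked }x_k.
\end{array}\tag{A.2}$$
For each form, give Ann two bets whose expected payoffs are the form and its negative. Their payoffs at pure profiles are $0$, $\pm1$ or $\pm a_{kl}$, and they vanish when Bob plays $L$ or $R$. This defines a betting game.

Suppose that $\mathsf{out}\in S_a^2(F)$. At a justifying belief all the forms (A.2) vanish, and $p_0,q_0>0$. So $x_k:=p_k/p_0=q_k/q_0$ satisfies the equations. A marked $x_k$ equals
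$$\frac{\mu_c(C_k^*)}{\mu_c(N)}=\frac{\mu(L,C_k^*)}{\mu(L,N)}.$$
This is positive by full support, and infinitesimal by cautious belief in $S^1_{-a}(F)=\{L,R\}\times\{M,N\}$. Thus $F$ solves $\Sigma$. By Lemma 2, if $F$ does not solve $\Sigma$, then $S_b^\infty(F)=\{R\}$.

Conversely, let $x$ be a solution in $F$. Choose a positive infinitesimal $\delta$ such that every $\delta x_k$ is infinitesimal. Assign the following weights, and normalize them separately for Bob and Carol.

| $L,R,M$ | $N$ | $B_0,C_0$ | $B_k^\pm,C_k^\pm$ | $C_k^*$ |
|:-:|:-:|:-:|:-:|:-:|
| $1$ | $\delta$ | $\delta^2$ | $\delta^2(1+\lvert x_k\rvert\pm x_k)/2$ | $\delta x_k$ |

All the forms (A.2) vanish and $\mathsf{in}$ has negative expected payoff, so $\mathsf{out}$ is a best reply. All weights are positive, and each auxiliary weight is an infinitesimal multiple of $\delta$. The belief therefore cautiously believes
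$$S_{-a},\qquad\{L,R\}\times\{M,N\},\qquad\{L,R\}\times\{M\}.$$
In particular $\mathsf{out}\in S^1_a(F)$. By Lemma 2, these three events are then $S^0_{-a}(F)$, $S^1_{-a}(F)$ and $S^2_{-a}(F)$. Hence $\mathsf{out}\in S_a^3(F)$ and $S_b^\infty(F)=\{L\}$. ∎

**Lemma 4.** *Fix a game, a strategy $s_i$, and nonempty events $E_0=S_{-i},E_1,\dots,E_n$. There is a finite list of systems such that, for every field $F$, the following are equivalent: $F$ solves a system on the list; $s_i$ is a best reply to an independent $F$-belief that cautiously believes every $E_m$. For rational payoffs, the list is computable and has rational coefficients.*

**Proof.** Take the marginal probabilities as unknowns. Normalization, full support and optimality are polynomial equations and inequalities.

A condition $g>0$ holds if and only if $g\alpha=\beta$ for some positive infinitesimals $\alpha,\beta$. For the forward direction, take $\alpha=\epsilon/(1+g)$. A condition $g\ge0$ splits into the two cases $g=0$ and $g>0$.

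Given full support, cautious belief in $E_m\ne S_{-i}$ is expressed by the equations $\mu(S_{-i}\setminus E_m)=\gamma\,\mu(s_{-i})$, with a new marked unknown $\gamma$ for each $s_{-i}\in E_m$. ∎

Call a system **approximable** if, for every real $\delta>0$, its equations have a real solution with all marked unknowns in $(0,\delta)$.

**Lemma 5.** *A system solved by some field is approximable. An approximable system is solved by every real closed field, and by every field that satisfies (H).*

**Proof.** A solution in $F$ has its marked unknowns in $(0,\delta)$ for every real $\delta>0$. Passing to the real closure of $F$ and applying P1 gives the first claim. Approximability is a first-order sentence, so it transfers to every real closed field. There we may take $\delta$ infinitesimal, which gives a solution.

Now let $F$ satisfy (H). By P2, an approximable system has a solution in algebraic Puiseux series. After renaming a root of $t$ as $t$, this solution lies in a finite extension $K$ of $\mathbb R(t)$ inside $\mathbb R((t))$. It suffices to construct an order-preserving $\mathbb R$-embedding of $K$ into $F$.

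Write $K=\mathbb R(t)(\theta)$. Multiplying by a power of $t$, we may assume that $\theta\in\mathbb R[[t]]$. Let $g\in\mathbb R[t,Y]$ be irreducible over $\mathbb R(t)$ with $g(t,\theta)=0$. The root is simple, so
$$\frac{\partial g}{\partial Y}(t,\theta)=at^k+O(t^{k+1})\quad\text{with }a\ne0.$$
Choose a polynomial $\theta_0(t)$ such that $\theta=\theta_0+t^{k+1}y$ with $y=t+O(t^2)$. Then $K=\mathbb R(t)(y)$. Taylor expansion of $g$ at $\theta$ gives
$$\Gamma(t,Y):=\frac{g(t,\theta_0+t^{k+1}Y)}{a\,t^{2k+1}}=(Y-y)(1+t\rho)\quad\text{for some }\rho\in\mathbb R[[t]][Y].$$
Hence $\Gamma$ is a polynomial of the form $Y-t-h(t,Y)$, where $h$ has no terms of degree less than two. It is irreducible over $\mathbb R(t)$, because $g$ is.

By (H), $\Gamma(\xi,\eta)=0$ for some positive infinitesimals $\xi,\eta\in F$. Since $\xi$ is transcendental over $\mathbb R$, the assignment $t\mapsto\xi$, $y\mapsto\eta$ embeds $K$ in $F$.

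It remains to check signs. For $m\ge2$, let $y_m$ be the truncation of $y$ below degree $m$. The polynomial $\Gamma(t,y_m(t))$ is divisible by $t^m$. By the form of $h$,
$$\Gamma(\xi,\eta)-\Gamma(\xi,y_m(\xi))=(\eta-y_m(\xi))(1+\iota)$$
for some infinitesimal $\iota$. So $\eta-y_m(\xi)$ is a finite multiple of $\xi^m$.

Let $f\in\mathbb R[t,Y]$, and suppose that the series $f(t,y)$ has leading term $ct^r$. Taking $m>r$, we obtain $\mathrm{st}(f(\xi,\eta)/\xi^r)=c$. Thus $f(t,y)$ and $f(\xi,\eta)$ have the same sign. Every nonzero element of $K$ is a ratio of such expressions, so the embedding preserves order. ∎

**Proof of Theorem 2.** (i) The first claim follows from Lemma 4 by induction on $n$. For the second, apply Lemma 3 to a system solved by just one of the two fields.

(ii) By Lemma 5 and P2, ${}^*\mathbb R$ solves exactly the approximable systems, and so does every field that satisfies (H). Conversely, each equation in (H), with both unknowns marked, is approximable by the implicit function theorem. So a field that solves all approximable systems satisfies (H).

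(iii) Real closed fields satisfy (H) by Lemma 5. The field $\mathbb R((\epsilon))$ does so by the implicit function theorem for formal power series.

Let $F$ be finitely generated over $\mathbb R$. By resolution of singularities, $F(\sqrt{-1})$ is the function field of a smooth projective complex variety $V$. Consider the equation
$$(1+x)^k+(1-y)^k=2,$$
with $x$ and $y$ marked. After division by $k$, it has the form in (H). A solution in $F$ is nonconstant, so it gives a dominant rational map from $V$ to a smooth plane curve of genus $(k-1)(k-2)/2$.

Holomorphic one-forms pull back injectively under such a map. Hence this genus is at most $\dim H^0(V,\Omega^1_V)$, and for large $k$ there is no solution in $F$. The equation has integer coefficients, so Lemma 3 gives the required game. ∎

**Proof of Theorem 3.** Let $\Sigma_\lambda$ be the equation
$$y^2=x(1-x)(2-x)(3-x)(\lambda-x),$$
with $x$ marked, and let $G_\lambda:=G(\Sigma_\lambda)$. In the reduction to degree two, introduce an unknown $v$ for $x(1-x)(2-x)(3-x)$. Then $\lambda$ occurs only in the equation $y^2=\lambda v-xv$. So the strategy sets are fixed and the payoffs are affine in $\lambda$.

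The equation defines a curve $\mathcal C_\lambda$ of genus two with branch points $0,1,2,3,\lambda,\infty$. We claim that, for $\lambda\ge9$, the largest absolute value of a cross-ratio of four distinct branch points is $\lambda$. Write such an absolute value as
$$\frac{|e_1-e_3|}{|e_1-e_4|}\cdot\frac{|e_2-e_4|}{|e_2-e_3|}.$$
By the symmetries of the cross-ratio, we may assume that $e_1$ is the largest of the four points. If $e_1=\infty$, the first factor is $1$ and the second is at most $\lambda$, with equality at $(e_2,e_3,e_4)=(0,1,\lambda)$. Otherwise each factor is at most $3$. This proves the claim. By P3, the curves $\mathcal C_\lambda$ with $\lambda\ge9$ are pairwise non-isomorphic.

Fix $A$ and a positive infinitesimal $\epsilon\in{}^*\mathbb R$. Choose positive reals $(r_\lambda)_{\lambda\in A}$ that, together with $1$, are linearly independent over $\mathbb Q$. Put $x_\lambda:=\epsilon^{r_\lambda}$. Distinct monomials in $\epsilon$ and the $x_\lambda$ have different orders of magnitude, so these elements are algebraically independent over $\mathbb R$. Choose $y_\lambda\in{}^*\mathbb R$ so that $(x_\lambda,y_\lambda)$ solves $\Sigma_\lambda$, and let
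$$F_A:=\mathbb R(\epsilon,\ x_\lambda,y_\lambda:\lambda\in A).$$
Then $F_A$ solves $\Sigma_\lambda$ for all $\lambda\in A$.

Suppose that $F_A$ solves $\Sigma_\kappa$ for some $\kappa\ge9$. A solution involves finitely many generators. It therefore gives a nonconstant rational map
$$\mathbb P^1\times\mathcal C_{\lambda_1}\times\dots\times\mathcal C_{\lambda_m}\dashrightarrow\mathcal C_\kappa,\qquad\lambda_1,\dots,\lambda_m\in A.$$
This map is nonconstant along some factor when the other coordinates are fixed at general points. By P3, that factor is not $\mathbb P^1$, and it is isomorphic to $\mathcal C_\kappa$. Hence $\kappa\in A$. Lemma 3 completes the proof. ∎

**Proof of Theorem 4.** By Lemmas 4 and 5, each step of the procedure over ${}^*\mathbb R$ reduces to finitely many questions of approximability. These are decidable by P1. The procedure is constant once two consecutive steps agree. This proves the first claim.

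For the second claim, consider the smooth projective curves
$$\mathcal C:\ y^2=1+x^6\qquad\text{and}\qquad\mathcal E:\ Y^2=1+X^3 .$$
The curve $\mathcal C$ has genus two. Its real function field is identified with $F_*$ by expanding at the point $o:=(0,1)$, with $x=\epsilon$. The curve $\mathcal E$ is elliptic, with origin $O$ at infinity and invariant differential $\omega:=-dX/(2Y)$. The function $T:=X/Y$ is a local parameter at $O$, and $\omega/dT$ takes the value $1$ there.

*Step 1: recovering the integers.* Let $\mathcal G$ be the group of morphisms $Q:\mathcal C\to\mathcal E$, defined over $\mathbb R$, with $Q(o)=O$. Its nonzero elements correspond to the pairs $(X,Y)\in F_*^2$ such that $Y^2=1+X^3$ and $1/X$ is a positive infinitesimal. (An infinite $X$ is positive because $1+X^3$ is a square.)

The holomorphic differentials on $\mathcal C$ are spanned by $dx/y$ and $x\,dx/y$. So for $Q\in\mathcal G$ we can write
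$$Q^*\omega=\big(\alpha(Q)+\beta(Q)x\big)\frac{dx}{y},$$
with real coefficients. The map $\alpha$ is additive because $\omega$ is invariant. Evaluating at $o$ gives
$$\alpha(Q)=\mathrm{st}\Big(\frac{X}{\epsilon Y}\Big)\quad\text{for }Q=(X,Y)\ne0. \tag{A.3}$$

The morphism $\phi:=(x^{-2},yx^{-3})$ belongs to $\mathcal G$ and satisfies $\phi^*\omega=dx/y$. Hence $\mathbb Z\subseteq\alpha(\mathcal G)$.

Moreover, $\phi$ has degree two and is the quotient by the involution $\sigma(x,y):=(-x,-y)$. For $Q\in\mathcal G$, the morphism $Q+Q\circ\sigma$ is $\sigma$-invariant. It therefore equals $\psi\circ\phi$ for some morphism $\psi:\mathcal E\to\mathcal E$. The involution fixes $dx/y$ and negates $x\,dx/y$, so $\psi^*\omega=2\alpha(Q)\,\omega$. Thus multiplication by the real number $2\alpha(Q)$ maps the period lattice of $\mathcal E$ into itself, which forces $2\alpha(Q)\in\mathbb Z$.

It follows that $e\cdot\alpha(\mathcal G)=\mathbb Z$ for a fixed $e\in\{1,2\}$. The value $0$ is also attained at a nonzero element of $\mathcal G$, namely the translate of $(x^2,y)$ that sends $o$ to $O$. By (A.3), the numbers $\mathrm{st}(eX/(\epsilon Y))$, for nonzero $(X,Y)\in\mathcal G$, are exactly the integers.

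*Step 2: the reduction.* Given $f\in\mathbb Z[z_1,\dots,z_m]$, let $\Sigma_f$ consist of the equations
$$v^2=1+u^6,\qquad f(z_1,\dots,z_m)=\gamma-\gamma',$$
$$Y_k^2=1+X_k^3,\qquad\delta_kX_k=1,\qquad z_k\,u\,Y_k=eX_k\qquad(1\le k\le m).$$
The marked unknowns are $u,\gamma,\gamma',\delta_1,\dots,\delta_m$.

Suppose that $f$ has an integer zero. Take $u=\epsilon$ and $v=\sqrt{1+\epsilon^6}$. By Step 1 we can choose the $(X_k,Y_k)$ so that $(\mathrm{st}(z_k))_k$ is that zero. Then $f(z_1,\dots,z_m)$ is infinitesimal, and so is a difference of two positive infinitesimals. Thus $F_*$ solves $\Sigma_f$.

Conversely, take a solution in $F_*$. We may assume that $v>0$. The pair $(u,v)$ defines a nonconstant morphism $\mathcal C\to\mathcal C$, which is an isomorphism by P3. Hence $\epsilon\mapsto u$, $\sqrt{1+\epsilon^6}\mapsto v$ is an $\mathbb R$-automorphism of $F_*$. It preserves order, because $u$ is a positive infinitesimal and $v>0$. Applying its inverse to the solution, we may assume that $u=\epsilon$. By Step 1, $(\mathrm{st}(z_k))_k$ is then an integer zero of $f$.

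By Lemma 3, Bob's unique surviving strategy in $G(\Sigma_f)$ is $L$ if $f$ has an integer zero, and $R$ otherwise. This game is computable from $f$ and has payoffs in $\{-1,0,1\}$. The claim follows from P4. ∎

**Proof of Theorem 5.** For a nonempty product set $E\subseteq S_{-i}$, write $r_i\sim_Es_i$ if $\zeta(r_i,s_{-i})=\zeta(s_i,s_{-i})$ for all $s_{-i}\in E$. Let $W(s_i,E)$ be the set of $u_i\in\mathbb R^Z$ for which some real independent belief with support $E$ makes $s_i$ strictly better than every $r_i\not\sim_Es_i$.

There are finitely many such sets, and each is semi-algebraic. We exclude the payoff profiles in which some $u_i$ lies on the boundary of one of them. By P1, the excluded set is closed, semi-algebraic and of measure zero.

*Claim.* If $s_i$ is a best reply to an independent belief $\mu$ that cautiously believes $E$, then $u_i\in W(s_i,E)$. This includes the case of a real belief with support $E$.

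To prove the claim, add a real bonus $\eta>0$ to $u_i$ at every terminal history in $\zeta(\{s_i\}\times S_{-i})$. If $\zeta(r_i,s_{-i})\ne\zeta(s_i,s_{-i})$, the two paths first differ in an action of $i$, so the first path earns no bonus. For $r_i\not\sim_Es_i$, the new payoffs $U_i^\eta$ therefore satisfy
$$\sum_{s_{-i}\in E}\big(U_i^\eta(s_i,s_{-i})-U_i^\eta(r_i,s_{-i})\big)\mu(s_{-i})\ \ge\ \eta\min_{s_{-i}\in E}\mu(s_{-i})-2\max|u_i|\cdot\mu(S_{-i}\setminus E)\ >\ 0.$$
The conditional belief $\mu(\cdot\mid E)$ is independent and has support $E$. By P1, some real independent belief with support $E$ satisfies the same strict inequalities. Letting $\eta\to0$ shows that $u_i$ lies in the closure of $W(s_i,E)$. Since it is not on the boundary, the claim follows.

We now prove by induction that $S^n(F)\subseteq\bar S^n$, and that there are maps $\pi_i:\bar S_i^n\to S_i^n(F)$ that fix $S_i^n(F)$ pointwise and satisfy $\pi_i(s_i)\sim_{\bar S^n_{-i}}s_i$. The case $n=0$ is trivial.

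Assume the statement for $n$. Applying the maps $\pi_j$ to a profile in $\bar S^n$, one coordinate at a time, does not change its path. This gives $\zeta(S^n(F))=\zeta(\bar S^n)$.

Next, let $\bar\nu$ be a real independent belief with support $\bar S^n_{-i}$. Its image $\nu$ under $(\pi_j)_{j\ne i}$ is independent, has support $S^n_{-i}(F)$, and satisfies
$$U_i(s_i,\bar\nu)=U_i(s_i,\nu)\quad\text{for all }s_i\in\bar S_i^n. \tag{A.4}$$
Every real independent $\nu$ with support $S^n_{-i}(F)$ arises in this way.

Let $s_i\in S_i^{n+1}(F)$, so that $s_i\in\bar S_i^n$. By the Claim, $s_i$ is a best reply to some such $\nu$. Choose a corresponding $\bar\nu$. By Lemma 1, $\bar\nu$ has a best reply $r_i\in\bar S_i^{n+1}$. By (A.4), $s_i$ does at least as well as $r_i$ against $\bar\nu$. Hence $s_i\in\bar S_i^{n+1}$.

Finally, let $s_i\in\bar S_i^{n+1}\setminus S_i^{n+1}(F)$. By the Claim, there is a $\bar\nu$ whose best replies are exactly the strategies equivalent to $s_i$ on $\bar S^n_{-i}$. By Lemma 1, its image $\nu$ has a best reply $r_i\in S_i^{n+1}(F)$. By (A.4), $r_i$ does at least as well as $s_i$ against $\bar\nu$. So $r_i$ is equivalent to $s_i$ on $\bar S^n_{-i}$, and hence on $\bar S^{n+1}_{-i}$. Sending $s_i$ to $r_i$ defines the map required at step $n+1$. ∎

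**Proof of Remark 2.** We argue by induction on the steps. Take the joint probabilities as unknowns in Lemma 4. Approximate independence is expressed by equations $\mu(s_{-i})=(1+\gamma-\gamma')\prod_{j\neq i}\mu_j(s_j)$, with new marked unknowns $\gamma,\gamma'$ for each $s_{-i}$. By Lemma 5, a strategy justified over some field is justified over $\mathbb R((\epsilon))$.

Truncate all the joint probabilities at a common high order. Truncation is linear and preserves total mass. It also preserves the leading terms of the finitely many nonzero event probabilities and payoff differences, and it keeps zero payoff differences at zero. All the requirements depend only on these data. The truncated belief therefore justifies the strategy over $\mathbb R(\epsilon)$, and hence over every field. ∎
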